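# A Sharp Log-Squared Lower Bound for Ex Post Fairness at All Discount Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that serves several users should treat them equitably on the trajectory that actually occurs, whichever discount factor $\gamma$ is used to judge it. With one objective, a single policy is optimal for all $\gamma$ close to 1. We determine how nearly this holds for the generalized Gini welfare of the realized return. The setting is a known, finite, communicating Markov decision process with $D\ge2$ objectives, rewards in $[0,1]^D$, and diameter at most an integer $\Delta$. We show that a policy chosen independently of $\gamma$ must lose order $\ln^2\frac1{1-\gamma}$ on instances where a policy tuned to $\gamma$ loses $O(1)$. The worst-case leading constant is exactly $D\Delta/(2\pi^2)$ for deterministic models. It is exactly $(D-1)\Delta/\pi^2$ for stochastic models satisfying a regularity condition, which holds for almost all mean rewards.

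## 1. Introduction

When one controller affects many users, maximizing their total utility may leave some of them with very little. Siddique, Weng and Zimmer (2020) therefore proposed to optimize the generalized Gini social welfare function (GGF) in reinforcement learning. Their theory relates the discounted and average criteria through an error bound with a leading factor $1-\gamma$.

This suggests that one policy could be fair for every large $\gamma$, up to a per-step error $O(1-\gamma)$. For the welfare of the *expected* return, a lottery achieves this. For example, one may toss a coin and serve the winner forever, although every outcome of that lottery is unfair. The alternative is the expected welfare of the *realized* return, or *ex post* welfare. Siddique et al. meet the same distinction when discussing their adaptation of DQN.

We show that the rate $O(1-\gamma)$ is unattainable ex post, and we find the rate that replaces it. The contributions are as follows:

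1. We define the price of using one policy for all discount factors (Section 3).
2. We prove lower bounds of order $(1-\gamma)\ln^2\frac1{1-\gamma}$ per step, valid for all history-dependent randomized policies (Section 3.1).
3. We construct policies that match these bounds, including the worst-case constants, in communicating models that are deterministic or regular (Section 4).

Comparing the constants shows that noise multiplies the worst-case price by exactly $2-2/D$.

## 2. Background

**Notations.** Policies are denoted $\sigma$, since $\pi$ is needed as a number. We write $H=1/(1-\gamma)$ and $\varepsilon=-\ln\gamma$. The canonical basis vectors are $e_i$, and norms are Euclidean. Implicit constants may depend on the instance, the policy and fixed parameters, but not on $\gamma$ or on time.

### 2.1 Multiobjective Markov Decision Processes

A multiobjective Markov decision process (MOMDP) has finitely many states and actions and a fixed initial state. At step $n\ge0$, the reward $R_n\in[0,1]^D$ and the next state $s_{n+1}$ are drawn from a known law that depends on $s_n$ and the action. The MOMDP is *deterministic* if these laws are point masses. A policy may randomize and may use the whole history, including rewards. Its realized return is $Z_\gamma=\sum_n\gamma^nR_n$.

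The *diameter* is the maximum, over ordered pairs of states, of the least expected travel time between them. We assume throughout that it is finite, that is, that the MOMDP is communicating.

We use the following standard facts (Puterman, 1994, Chapters 8–9). The mean rewards of stationary state-action distributions form a polytope $\mathcal P$. Each vertex $g_j$ of $\mathcal P$ is the gain of a recurrent class of a deterministic stationary policy. We call this class and policy *mode* $j$, and fix a *base state* $o_j$ in the class. On the class there is a vector bias $h_j$ with $h_j(o_j)=0$ and, under that policy,
$$\mathbb E[R_n+h_j(s_{n+1})\mid s_n]=g_j+h_j(s_n).$$

### 2.2 Generalized Gini Social Welfare Function

Fix weights $w_1>\dots>w_D>0$ summing to one. Then $\mathrm{GGF}(v)=\sum_iw_iv_i^\uparrow$, where $v^\uparrow$ is the increasing rearrangement of $v$ (Weymark, 1981). Let $g^*$ maximize GGF on $\mathcal P$, with value $\omega^*$.

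GGF is a minimum of weighted averages. By the minimax theorem, some probability vector $\lambda$ satisfies
$$\mathrm{GGF}(v)\le\lambda\cdot v\ \text{ for all }v,\qquad \max_{g\in\mathcal P}\lambda\cdot g=\omega^*.\tag{1}$$
Write $g^*=\sum_{j=1}^kp_jg_j$ as a convex combination of affinely independent vertices, with all $p_j>0$. By (1), $\lambda\cdot g_j=\omega^*$ for each $j$, so $k\le D$.

Let $u_j=g_{j+1}-g_j$, and let $\mathcal T=\{v:v_i=v_l\text{ whenever }g_i^*=g_l^*\}$. We call the MOMDP *regular* if $g^*$ and the modes can be chosen so that
$$\mathrm{span}(u_1,\dots,u_{k-1})+\mathcal T=\mathbb R^D.\tag{2}$$
Thus a small imbalance between tied users can be repaired by shifting time among the optimal modes.

For fixed transitions, almost all mean rewards give a regular MOMDP. Indeed, adding $v$ to all mean rewards translates all gains by $v$. For each of the finitely many sets of modes and tie spaces violating (2), the affine hull of those gains meets the tie space only for a null set of $v$. Fubini's theorem gives the claim.

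## 3. Fair Policies for All Discount Factors

Define
$$\mathrm{Loss}_\gamma(\sigma)=H\omega^*-\mathbb E_\sigma[\mathrm{GGF}(Z_\gamma)],\qquad 
\mathrm{price}(\mathcal M)=\inf_\sigma\limsup_{\gamma\to1}\frac{\mathrm{Loss}_\gamma(\sigma)}{\ln^2H}.$$
The scalar reward $\lambda\cdot R_n$ has optimal discounted value $H\omega^*+O(1)$. By (1), no policy exceeds the benchmark $H\omega^*$ by more than $O(1)$. A per-step error $O(1-\gamma)$ corresponds to a bounded loss.

### 3.1 Theoretical Discussions

We discuss (i) policies tuned to one discount factor, (ii) the price in deterministic MOMDPs, and (iii) the effect of noise. All proofs are in Appendix A. The hard instances resemble the star-shaped example of Cheung (2019).

**Example 3.1 (Rooms).** Fix integers $D\ge2$ and $\Delta\ge1$, and let $0<\eta\le1/3$. There are $D$ rooms, and the agent starts in room 1. Staying in room $i$ pays $r_i=(1-2\eta)\mathbf 1+\eta e_i$. Leaving starts a trip of $\Delta$ steps with zero reward. The trip follows a common one-way corridor of $\Delta-1$ states and ends in any chosen room (directly in another room if $\Delta=1$).

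In the *noisy* version, staying at step $n$ pays $r_i+\eta W_n$, where the $W_n$ are independent and uniform on $\{\pm1\}^D$. Both versions have diameter $\Delta$ and are regular, with $g^*=\frac1D\sum_ir_i$ and $\omega^*=1-2\eta+\eta/D$.

**Policies Tuned to One Discount Factor.** Following Siddique et al., a policy is *GGF-$\gamma$-optimal* if it maximizes $\mathrm{GGF}(\mathbb EZ_\gamma)$.

**Proposition 3.2.** *(i) In both versions of Example 3.1, $\inf_\sigma\mathrm{Loss}_\gamma(\sigma)=O(1)$.*

*(ii) In the deterministic version with $D=2$ and $\Delta=1$, for every $\gamma\in(0,1)$, the gain of every stationary GGF-$\gamma$-optimal policy has welfare $\omega^*-\eta(\frac12-w_2)$.*

By (ii), solving one discounted problem need not approximate the average problem, even as $\gamma\to1$. The bound in Theorem 3.6 of Siddique et al. contains a spectral radius that depends on the $\gamma$-optimal policy, so it does not imply a vanishing error. By (i), the losses below are caused by having to serve all discount factors at once.

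**Deterministic MOMDPs.** The following results hold for every $D\ge2$, every integer $\Delta\ge1$, and all weights as in Section 2.2.

**Theorem 3.3.** *Every deterministic MOMDP with $D$ objectives and diameter at most $\Delta$ satisfies*
$$\mathrm{price}(\mathcal M)\le\frac{D\Delta}{2\pi^2}.$$
*The deterministic rooms have price at least $(1-2\eta)D\Delta/(2\pi^2)$. Hence the constant is best possible.*

The upper bound uses deterministic policies, for which $Z_\gamma=\mathbb EZ_\gamma$. The theorem therefore also applies to the criterion $\mathrm{GGF}(\mathbb EZ_\gamma)$ restricted to deterministic policies. Under that criterion, an initial lottery over modes has bounded loss. So the theorem also gives the exact worst-case cost of forgoing randomization.

**Stochastic MOMDPs.** Some assumption is needed here. With one state, one action, and reward $e_1$ or $e_2$ by a fair coin, the loss is $\Theta(\sqrt H)$ even when $\gamma$ is known.

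**Theorem 3.4.** *Every regular MOMDP with $D$ objectives and diameter at most $\Delta$ satisfies*
$$\mathrm{price}(\mathcal M)\le\frac{(D-1)\Delta}{\pi^2}.$$
*The noisy rooms have price at least $(1-2\eta)(D-1)\Delta/\pi^2$. Hence the constant is best possible.*

Imbalances of size $\sqrt H$ can thus be canceled for all $H$ at once. For two users, doing so does not even change the worst-case constant.

## 4. Algorithms

Both algorithms follow a *plan*, which assigns a mode to each real time $t\ge0$. Its maximal constant intervals are *phases*, separated by *switches*.

Let $j(\theta)$ be a 1-periodic step function that spends a fraction $p_j$ of each period, or *round*, on mode $j$. The *nominal plan* uses mode $j(\kappa\ln^2t)$ for $t\ge e$ and is constant before. Let $\bar G(t)$ be the gain of that mode. Write $\mathcal Lf(\varepsilon)=\int_0^\infty e^{-\varepsilon t}f(t)\,dt$.

**Lemma 4.1.** *If $\kappa>1/(2\pi^2)$, then $\mathcal L\bar G(\varepsilon)=g^*/\varepsilon+O(1)$.*

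For two equal shares and $\kappa$ at this threshold, the $l$-th switch occurs at time $e^{\pi\sqrt l}$.

**Round Robin.** In a deterministic MOMDP, modes are cycles. Use the order $1,2,\dots,k$, and start the plan at a round late enough that all phases are longer than $\Delta$. The agent first moves to $o_k$.

In each phase of mode $j$, it takes a shortest path from the previous base state to $o_j$ and then completes whole laps of the cycle. Consider the cumulative planned time of mode $j$, minus the cumulative time spent traveling to $o_j$. The cumulative number of laps is this quantity divided by the cycle length, rounded down.

**Sweeping with Feedback.** In a regular MOMDP, use the order $1,2,\dots,k,k-1,\dots,2$. Each interior mode's share is split equally between its two phases. For each $i<k$, the switches between $i$ and $i+1$ form *family* $i$, with two members per round. By (2), we can fix linear maps $\alpha_i$ and $\Pi$ such that
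$$v=\sum_{i<k}\alpha_i(v)u_i+\Pi v,\qquad \Pi v\in\mathcal T.$$
The plan starts as the nominal one and is revised online. Let $G(t)$ be the gain it prescribes, and let $G_n=\int_n^{n+1}G$. The constants $\kappa,a,b,\delta,n_0$ are fixed in Appendix A.6.

1. *Act.* The agent begins with a trip to the base state of the planned mode, and then runs its current mode $j$. Whenever it is at $o_j$ and the plan shows $j'\ne j$, it travels to $o_{j'}$ in least expected time and adopts mode $j'$.

2. *Measure.* If step $n$ runs mode $j$, set $d_n=R_n-G_n+h_j(s_{n+1})-h_j(s_n)$. During a trip, set $d_n=R_n-G_n$.

3. *Revise.* For each family $i$, consider the switches whose nominal times $\bar t_l$ lie in $[ne^a,ne^b]$. Let $t_l$ be their current times. If $n\ge n_0$ and all satisfy $|t_l-\bar t_l|\le\bar t_l^{\,1-\delta/2}$, move them for one unit of auxiliary time along
$$\dot t_l=\pm\,\alpha_i(d_n)\,c_l,\qquad c_l=\frac{2nB(n)}{(n^2-t_l^2)B'(t_l)},\qquad B(z)=\prod_l\frac{t_l-z}{t_l+z}.\tag{3}$$
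The sign is $+$ for a switch from $i$ to $i+1$, and $-$ for the reverse. If the test fails, skip this revision.

The coefficients $c_l$ do not depend on $\gamma$. They reproduce $\gamma^n$ approximately from the later values $\gamma^{t_l}$, uniformly in $\gamma$.

## 5. Related Work

With one objective, Blackwell (1962) proved that one stationary policy is optimal for all large $\gamma$. Siddique et al. (2020) compared the discounted and average criteria for GGF. Roijers et al. (2013) survey the distinction between welfare of expectation and expectation of welfare. Recent work of Siddique et al. (2026) optimizes welfare by adding accrued rewards to the state.

The closest lower bound we know is due to Cheung (2019, Section 3). For undiscounted horizons, he shows that the conflict between alternating and balancing forces polynomial anytime regret, even in a known model. Discounting allows cancellation between past and future, which changes both the rate and the proof.

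Turn-taking that is fair for all discount factors appears in Konyagin's fair duel problem. Güntürk (2005) obtains exponentially small bias by error feedback, in a model with free switching and no reward noise. We know of no earlier bound of order $\ln^2H$ for costly switching, with or without noise.

Several tools are borrowed. The sign comparison in A.3 follows the Markov moment problem (Krein and Nudelman, 1977). It is related to results on functions with a spectral gap (Hörmander, 1954; Eremenko and Novikov, 2004). Products like $B$ and root-exponential nodes come from rational approximation (Newman, 1964; Ganelius, 1976). Appendix A.4 uses matrix products in the style of Potapov (1955) and a volume estimate in the spirit of Yomdin (1983).

## 6. Conclusion

Ex post fairness at all discount factors has a worst-case cost of order $\ln^2\frac1{1-\gamma}$ in communicating MOMDPs that are deterministic or regular. We determined the leading constant for both classes. The results are asymptotic for a fixed, known model. The exact price of a given instance, and the additional cost of learning the model, remain open.

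## Appendix A. Proofs of Theoretical Discussion

We extend sequences to step functions by $f(t)=f_{\lfloor t\rfloor}$. For bounded $f$, we have $\mathcal Lf=\sum_n\gamma^n\int_n^{n+1}f+O(1)$. Also $H=1/\varepsilon+O(1)$.

Substituting $u=\varepsilon t$ shows that, for locally bounded $f\ge0$,
$$f(t)\le(c+o(1))\ln^2t\ \Longrightarrow\ \varepsilon\mathcal Lf(\varepsilon)\le(c+o(1))\ln^2H,\tag{4}$$
and likewise with both inequalities reversed. Finally,
$$\frac1D\sum_iv_i-\mathrm{GGF}(v)=\frac1D\sum_{i<j}(w_i-w_j)(v_j^\uparrow-v_i^\uparrow)\ge\frac{w_1-w_D}{D}(\max v-\min v).\tag{5}$$

### A.1 Proof of Proposition 3.2

(i) We may assume that $H$ is large. Use rounds of $\lceil H\rceil$ steps, each visiting every room once. The discounted travel time is $O(1)$.

At the start $n$ of a round, choose the durations so that, without new noise, the users' discounted totals would agree up to $O(\gamma^n)$ at its end. This is possible if the totals initially differ by at most $cH\gamma^n$, for a small constant $c>0$.

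By Hoeffding's inequality, this condition first fails at a given round with probability $e^{-\Omega(H)}$. In that case the final totals differ by $O(H\gamma^n)$, whatever durations are used later. If it never fails, they are equal. Summing over rounds gives loss $O(1)$.

(ii) Let $x_1,x_2$ be the discounted occupations of the two stays, and $m_{12},m_{21}$ those of the two moves. The feasible occupations are the nonnegative vectors with sum $H$ and $x_2+m_{21}=\gamma(x_2+m_{12})$.

If $m_{21}>0$, set it to zero, decrease $m_{12}$ by $m_{21}/\gamma$, and add the freed mass to $x_1$. Both users gain. So an optimal stationary policy never returns from room 2. Its gain is $r_1$ or $r_2$, with welfare $1-2\eta+\eta w_2$. ∎

### A.2 Small Loss Forces Small Moments

In A.2–A.4, fix a policy in Example 3.1 with loss $O(\ln^2H)$. All other policies have infinite limsup in the definition of the price.

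Let $i(t)$ be the room most recently occupied, $N(T)$ the number of its jumps in $[0,T]$, and $\tau(t)$ the indicator of travel. Let $v^\perp$ be the projection of $v$ orthogonally to $\mathbf 1$. Set
$$Y(t)=(e_{i(t)}+W(t))^\perp,$$
with $W=0$ in the deterministic version. Then $R^\perp=\eta(1-\tau)Y$. The noise is centered, so (5) gives, for some $c>0$,
$$\mathrm{Loss}_\gamma\ge\omega^*\,\mathbb E\mathcal L\tau+c\,\mathbb E\|\mathcal L((1-\tau)Y)\|-O(1).$$
Both expectations are therefore $O(\ln^2H)$. Each jump is preceded by its own trip, so $\mathcal L\tau\ge\Delta\varepsilon\mathcal LN$. Since $Y$ is bounded, we obtain
$$\mathbb EN(T)=O(\ln^2T),\qquad \mathbb E\|\mathcal LY(\varepsilon)\|\le C(1+\ln^2\varepsilon)\quad\text{for all }\varepsilon>0.\tag{6}$$
By (4), we also have
$$\liminf_{\gamma\to1}\frac{\mathrm{Loss}_\gamma}{\ln^2H}\ge\omega^*\Delta\,\liminf_{T\to\infty}\frac{\mathbb EN(T)}{\ln^2T}.\tag{7}$$

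It remains to count jumps. For large $T$, put $x=\ln T$ and $y=(t-T)/(t+T)$. Write $Y_T(y)=Y(t)$.

**Lemma A.1.** *Uniformly in $j\ge0$, $\ \mathbb E\big\|\int_{-1}^1y^jY_T(y)\,dy\big\|=O((j+1)x^2/T)$.*

*Proof.* The orthonormal Laguerre functions $\ell_j(u)=e^{-u/2}L_j(u)$ satisfy
$$\int_0^\infty e^{-ut/(2T)}\ell_j(u)\,du=(1-y)y^j.$$
Since $dy=(1-y)^2dt/(2T)$,
$$\int_{-1}^1y^jY_T\,dy=\frac1{2T}\int_0^\infty(\ell_j-\ell_{j+1})(u)\,\mathcal LY\!\left(\frac u{2T}\right)du.$$
Fubini's theorem applies because $\ell_j-\ell_{j+1}$ vanishes at 0.

The recurrence $u\ell_j=(2j+1)\ell_j-(j+1)\ell_{j+1}-j\ell_{j-1}$ gives $\|(1+u)\ell_j\|_{L^2}\le4j+3$. The function $(1+\ln^2\frac u{2T})/(1+u)$ has $L^2$ norm $O(x^2)$. Apply (6) and Cauchy–Schwarz. ∎

### A.3 Lower Bound in Theorem 3.3

Let $p=1/D$. Fix $\delta\in(0,1)$, and set $r=1+\delta$ and $\nu=(1-\delta)x/\pi^2$. Define
$$\psi(v)=\frac{\sin(\pi v)\sin(\pi(v-p))}{v(v-p)},\qquad v(y)=\nu\ln\frac{r+y}{r-y}.$$
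We have $|\psi(v)|\le\pi^2e^{2\pi|\mathrm{Im}\,v|}$, and $|\mathrm{Im}\,v(y)|\le\pi\nu/2$ on the disk $|y|<r$. So the $j$-th Taylor coefficient of $\psi(v(y))$ has modulus at most $\pi^2T^{1-\delta}r^{-j}$. Lemma A.1 gives
$$\mathbb E\Big\|\frac{2\nu}r\int_{-1}^1\psi(v(y))\,Y_T(y)\,dy\Big\|=O(x^3T^{-\delta}).\tag{8}$$

Suppose that $i(t)=i$ throughout the times corresponding to $0\le v\le rp$. Let $f(v)$ be the indicator of $i(t)=i$, extended by $p$ outside $v((-1,1))$. Since $dy=\frac r{2\nu}\mathrm{sech}^2(\frac v{2\nu})\,dv$ and $\psi$ is integrable, coordinate $i$ of the vector in (8) equals $\int_{\mathbb R}\psi(f-p)\,dv+o(1)$, uniformly in $f$.

Let $f_0$ be the indicator of $\mathbb Z+[0,p]$. The Fourier transform of $\psi$ is continuous and supported in $[-2\pi,2\pi]$. Hence $\sum_n\psi(v+n)$ is constant, and $\int\psi(f_0-p)=0$.

Outside $[0,p]$, we have $\psi\le0$ where $f_0=1$ and $\psi\ge0$ where $f_0=0$. On $[0,p]$, we have $f=f_0$. Therefore
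$$\int\psi(f-p)=\int\psi(f-f_0)\ge\int_p^{rp}\psi>0.$$
By (8) and Markov's inequality, such a stay has probability $o(1)$.

The range $0\le v\le rp$ corresponds to $0\le\ln t-x\le(1+o(1))r^2p/\nu$. Fix any $\theta>\pi^2/D$ and take $\delta$ small. Then, with probability $1-o(1)$, some jump has $\ln t\in(x,x+\theta/x]$.

There are $(1+o(1))X^2/(2\theta)$ disjoint intervals of this form below $X$. Thus $\liminf\mathbb EN(T)/\ln^2T\ge D/(2\pi^2)$, and (7) concludes. ∎

### A.4 Lower Bound in Theorem 3.4

We show that too few future jumps can cancel only a small set of values of the present noise. This requires a volume estimate.

**Lemma A.2.** *Let $F:\mathbb R^n\to\mathbb R^L$ be polynomial of degree at most $d\ge1$, let $A$ be an $L\times m$ matrix, and let $K\subset\mathbb R^n$ be a compact box. Suppose that, for every $y\in K$ and every $n\times m$ matrix $X$, the absolute values of the $m\times m$ minors of $A+F'(y)X$ sum to at least $\beta>0$. Then, for $\rho>0$,*
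$$\mathrm{vol}\{\xi:\min_{y\in K}\|F(y)+A\xi\|\le\rho\}\le3^n(2d)^{n+m}(4L\rho)^m/\beta.$$

*Proof.* Let $r=F(y)+A\xi$. For $\xi$ in the set, minimize $\|r\|^2-c\cdot y$ over $K$. If the vector $c$ is small enough, the minimizer has $\|r\|<2\rho$. It is a critical point on one of the $3^n$ relatively open faces of $K$. By the theorems of Sard and Fubini, we can fix such a $c$ so that, for almost every $\xi$, all critical points on all faces are nondegenerate.

Fix a face. The pairs $(\xi,y)$ with $y$ a nondegenerate critical point and $\|r\|<2\rho$ form a manifold $V$ with local coordinates $\xi$. On $V$, the matrix $\partial r/\partial\xi$ has the form $A+F'(y)X$. Hence
$$\beta\int_Vd\xi\le\sum_S\int_V\Big|\det\frac{\partial r_S}{\partial\xi}\Big|\,d\xi,$$
where $S$ ranges over at most $L^m$ sets of $m$ coordinates.

By the area formula, each term integrates the number of regular preimages under $r_S$ over $[-2\rho,2\rho]^m$. These preimages are nondegenerate solutions of a square polynomial system, with at most $n+m$ equations of degree at most $2d$. Bézout's theorem bounds their number by $(2d)^{n+m}$. The projection of $V$ to $\xi$ has volume at most $\int_Vd\xi$, so summing over faces concludes. ∎

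Let $q=D-1$, and identify $\mathbf 1^\perp$ isometrically with $\mathbb R^q$. Fix $\delta\in(0,\frac12)$, and let $\bar y=1-e^{-1/\delta}$. Let $y_1,\dots,y_n$ be the positions of the jumps of $i(t)$ in $(0,\bar y]$, with jump vectors $a_l$ of the form $e_i-e_{i'}$. Call this configuration *sparse* if
$$\text{all }y_l\ge x^{-3/2}\qquad\text{and}\qquad S(x):=\sum_l\ln(1/y_l)\le(\tfrac12-\delta)qx.$$
A sparse configuration has $n=O(x)$.

**Lemma A.3.** *In the noisy rooms, the configuration is sparse with probability $o(1)$ as $x\to\infty$.*

*Proof.* Set $M=\lceil\delta x\rceil$, $d=\lceil x^3\rceil$, $J=\lceil\sqrt x\rceil$ and $m=qJ$. Identify $\mathbb R^{q(d+1)}$ with the $\mathbb R^q$-valued polynomials of degree at most $d$, through their coefficients.

*Step 1: localized moments.* For $0\le j\le d$, let
$$\mu_j=T\int_{-1}^{\bar y}y^j(1-y)^MY_T(y)\,dy.$$
On $[\bar y,1]$ we have $(1-y)^M\le1/T$. Expand $(1-y)^M$ and apply Lemma A.1 and Markov's inequality. This gives $\|\mu\|\le2^Mx^{O(1)}$ with probability $1-o(1)$.

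Let $I$ be the block of $\lfloor T/x^2\rfloor$ steps starting at $\lfloor T\rfloor+1$. Its image $y(I)$ lies in $[0,x^{-2}]$ and has length $(\frac12+o(1))x^{-2}$. Decompose $\mu=\mu^0+F(y_1,\dots,y_n)+\Xi$, where
$$F_j=T\sum_la_l\int_{y_l}^{\bar y}y^j(1-y)^Mdy,\qquad \Xi_j=\frac12\int_Iy^j(1-y)^{M+2}\,W^\perp(t)\,dt.$$
The remainder $\mu^0$ depends only on the history before $I$ and the noise outside $I$. It is thus independent of the noise in $I$.

*Step 2: a Gaussian component.* By Komlós, Major and Tusnády (1975), an interpolated simple random walk of length $\ell$ can be coupled to stay within $\ln^2\ell$ of a Brownian motion, with probability $1-o(1)$. Apply this to each noise coordinate in $I$, independently of $\mu^0$.

The integrands defining $\Xi_j$ lie in $[0,1]$ and have variation at most 2. Integration by parts therefore lets us replace $\Xi$ by a centered Gaussian vector $\Xi^G$, with error $x^{O(1)}$. For every polynomial $P$ of degree at most $d$,
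$$\mathrm{Var}\langle P,\Xi^G\rangle=\frac14\int_I\|P(y)\|^2(1-y)^{2M+4}dt\ge Tx^{-O(1)}\max_{y(I)}\|P\|^2.$$
Here we used that the maximum of $\|P\|^2$ on an interval is at most $(d+1)^2$ times its average, as follows by expansion in Legendre polynomials.

Choose equally spaced points $z_1,\dots,z_J$ spanning $y(I)$. Define $A$ on $(\mathbb R^q)^J$ by $\langle P,A\xi\rangle=\sum_h\langle P(z_h),\xi_h\rangle$. The covariance of $\Xi^G$ dominates $s^2AA^\top$, with $s=\sqrt T\,x^{-O(1)}$. So $\Xi^G$ is distributed as $A\xi$ plus an independent Gaussian vector, where $\xi\sim\mathcal N(0,s^2\mathrm{Id}_m)$.

It now suffices to bound, uniformly in a fixed vector $\mu'$, the probability that *some* sparse configuration satisfies
$$\|\mu'+F+A\xi\|\le\rho,\qquad\rho=2^Mx^{O(1)}.\tag{9}$$

Cut $[x^{-3/2},\bar y]$ into $O(x^3)$ intervals of length at most $x^{-3}$. There are $x^{O(x)}$ choices of $n$, the jump vectors, and a box $K$ that is a product of these intervals and contains a sparse configuration. Throughout such a box, $\prod_ly_l\ge T^{-(1/2-\delta)q-o(1)}$.

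*Step 3: the minors.* Fix $(y_1,\dots,y_n)\in K$. Define the polynomials
$$b_l(y)=(y-y_l)\frac{1-(yy_l)^{\lceil x\rceil}}{1-yy_l},\qquad Q_l=\mathrm{Id}-\Pi_l+b_l\Pi_l,\qquad Q=Q_1\cdots Q_n.$$
Here $\Pi_l$ is chosen recursively as the orthogonal projection onto a line containing $(Q_1\cdots Q_{l-1})(y_l)^\top a_l$. This ensures $a_l^\top Q(y_l)=0$ for every $l$, and $\det Q=\prod_lb_l$.

On the unit circle, the operator norm of $Q$ is at most $(1+\bar y^{\,x})^n\le2$. Also $|b_l(z_h)|\ge y_l(1-x^{-1/2})$, so
$$|\det Q(z_h)|\ge T^{-(1/2-\delta)q-o(1)}.$$

Let $U$ be the matrix whose $m$ columns are the polynomials $y^jQ(y)e_i$, for $0\le j<J$ and $1\le i\le q$. They have degree $O(x^2)\le d$, and norm at most 2 by Parseval's identity. Since $\langle P,\partial F/\partial y_l\rangle$ is a multiple of $\langle P(y_l),a_l\rangle$, we have $U^\top F'=0$. Therefore, for every $X$,
$$|\det U^\top(A+F'X)|=|\det U^\top A|=\prod_{h<h'}|z_h-z_{h'}|^q\prod_h|\det Q(z_h)|.$$
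Each $m\times m$ minor of $U$ has modulus at most $2^m$. By Cauchy–Binet, Lemma A.2 applies to $\mu'+F$, which has degree at most $d+M+1$, with
$$\beta=x^{-O(x)}\,T^{-(1/2-\delta+o(1))m}.$$

*Step 4: conclusion.* The density of $\xi$ is at most $s^{-m}$. Summing Lemma A.2 over all choices in Step 2 bounds the probability of (9) by
$$x^{O(x)}(\rho/s)^m/\beta\le\exp\big(O(x\ln x)-(\delta(1-\ln2)-o(1))\,mx\big).$$
This tends to zero because $m\ge\sqrt x$. ∎

We now integrate over $x$. Define
$$\Lambda(b)=\int_0^b\ln\coth(s/2)\,ds.$$
The expansion $\ln\coth(s/2)=2\sum_{j\text{ odd}}e^{-js}/j$ gives $\Lambda(\infty)=\pi^2/4$. A jump at time $t$ has position $y=\tanh\frac{\ln t-x}2$. Hence, for a constant $C$ depending on $\delta$,
$$\int_2^XS(x)\,dx\le\frac{\pi^2}4N(Ce^X).$$

Call $x\ge2$ *bad* if some jump has $0<y<x^{-3/2}$. A jump at time $t$ contributes $O((\ln t)^{-1/2})$ to the integral of $x$ over the bad set. By (6), this integral up to $X$ has expectation $o(X^2)$.

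If $x$ is not bad and the configuration is not sparse, then $S(x)>(\frac12-\delta)qx$. Lemma A.3 therefore gives
$$\frac{\pi^2}4\,\mathbb EN(Ce^X)\ge\big(\tfrac12-\delta-o(1)\big)\frac{qX^2}2.$$
Letting $\delta\to0$ yields $\liminf\mathbb EN(T)/\ln^2T\ge(D-1)/\pi^2$, and (7) concludes. ∎

### A.5 Lemma 4.1 and the Upper Bound in Theorem 3.3

*Proof of Lemma 4.1.* The periodic step function $g_{j(\theta)}-g^*$ has mean zero and Fourier coefficients $O(1/|l|)$. Its Fourier series converges boundedly almost everywhere. By conjugation, it suffices to show that, uniformly in $\varepsilon>0$ and $l\ge1$,
$$\int_e^\infty\exp(-\varepsilon t+2\pi il\kappa\ln^2t)\,dt=O(1/l).$$
At $t=e^{u+i\phi}$, the integrand has modulus $\exp(-\varepsilon e^u\cos\phi-4\pi l\kappa u\phi)$.

Rotate the contour to the positive imaginary axis. To see that the arc at infinity contributes nothing, split it at an angle $\phi_0<\pi/2$ with $4\pi\kappa\phi_0>1$. The first term of the exponent gives decay below $\phi_0$, and the second gives decay above it.

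The arc $u=1$ contributes $O(1/l)$. The imaginary axis contributes at most $\int_1^\infty e^{(1-2\pi^2l\kappa)u}du=O(1/l)$. ∎

Under Round Robin, rounding errors do not accumulate, so each phase ends within $O(1)$ of its planned time. Each trip displaces at most $\Delta$ steps of planned reward. There are at most $k\kappa\ln^2(2+t)+O(1)$ trips before time $t$. Thus, in every coordinate,
$$\int_0^tR\ge\int_0^t\bar G-k\Delta\kappa\ln^2(2+t)-O(1).$$
Integrate against $\varepsilon e^{-\varepsilon t}dt$. Lemma 4.1, (4) and the monotonicity of GGF give $\mathrm{Loss}_\gamma\le(k\Delta\kappa+o(1))\ln^2H$. Use $k\le D$ and let $\kappa\downarrow1/(2\pi^2)$. ∎

### A.6 Upper Bound in Theorem 3.4

*Parameters.* Take $b$ large. Then take $a>0$ small enough that $\Lambda_1:=\Lambda(b)-\Lambda(a)>\Lambda(b/2)$. It follows that $\Lambda_2:=2\Lambda(b/2)-\Lambda_1<\Lambda_1$. Choose $\kappa$ slightly above $1/(8\Lambda_1)$, and $\delta\in(0,\frac14)$, so that
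$$4\kappa\Lambda_1>\tfrac12+\delta,\qquad4\kappa\Lambda_2<\tfrac12-\delta.$$
Then $\kappa>1/(2\pi^2)$, and $\kappa$ can be made arbitrarily close to this value. Finally, take $n_0$ large.

**Lemma A.4.** *Let $n\ge n_0$, and suppose that the times in (3) satisfy $|t_l-\bar t_l|\le2\bar t_l^{\,1-\delta/2}$. Put $E=e^{-\varepsilon n}-\sum_lc_le^{-\varepsilon t_l}$. Then, for all $\varepsilon>0$,*
$$|E|\le n^{-1/2-\delta},\qquad|c_l|\le n^{1/2-\delta}.$$
*Moving all the times by $O(n^{1/2-\delta})$ within this region changes $c_l$ by $O(n^{-\delta})$ and $E$ by $O(n^{-1-\delta})$.*

*Proof.* Apply the residue theorem in the right half-plane to $\frac{2nB(n)e^{-\varepsilon z}}{(z^2-n^2)B(z)}$. This gives
$$E=B(n)\int_{\mathbb R}\frac{e^{-i\varepsilon s}}{B(is)}\,\frac{n\,ds}{\pi(n^2+s^2)}.\tag{10}$$
Since $|B(is)|=1$, we have $|E|\le|B(n)|$.

The $O(\ln n)$ points $\ln(t_l/n)$ are separated by $\Omega(1/\ln n)$. They form two sequences across $[a,b]$, each with gaps $(1+o(1))/(2\kappa\ln n)$. Comparing monotone sums with integrals gives
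$$|B(n)|=n^{-4\kappa\Lambda_1+o(1)},\qquad|2t_lB'(t_l)|=\prod_{l'\ne l}\tanh\frac{|\ln t_{l'}-\ln t_l|}2\ge n^{-8\kappa\Lambda(b/2)-o(1)}.$$
The last inequality uses $\Lambda(s-a)+\Lambda(b-s)\le2\Lambda(b/2)$, which follows from concavity. As $nt_l/(t_l^2-n^2)=O(1)$, we get $|c_l|\le n^{4\kappa\Lambda_2+o(1)}$. This proves the first two bounds.

Differentiating the products gives $\partial\ln|c_l|/\partial t_{l'}=O(\ln^2n/n)$. Moreover, $\partial\ln B(z)/\partial t_l=2z/(t_l^2-z^2)$ is $O(1/n)$ at $z=n$ and on the imaginary axis. So (10) gives $\partial E/\partial t_l=O(n^{-3/2-\delta})$. Summing over the $O(\ln n)$ times proves the last claim. ∎

*The policy is well defined.* The $d_n$ are bounded, so one revision moves a switch by $O(n^{1/2-\delta})$. The test in the revision step therefore keeps every switch in the region of Lemma A.4. Nominal gaps are $\Omega(\bar t/\ln\bar t)$, so switches never cross. The revision after step $n$ affects only times beyond $n+1$. Hence $G_n$ is final before step $n$. From now on, $G$ denotes the final plan.

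*Trips and exceptional steps.* Up to time $t$, the plan has at most $(2k-2+o(1))\kappa\ln^2t$ switches on every trajectory. Between the starts of two trips, the plan must switch. Each trip has conditional expected length at most $\Delta$. By (4),
$$\mathbb E\sum_n\gamma^n\mathbf 1[\text{step }n\text{ is in a trip}]\le(2k-2+o(1))\,\kappa\Delta\ln^2H.\tag{11}$$

Call step $n$ *exceptional* unless it runs a mode that the plan prescribes throughout $[n,n+1)$. An exceptional step contains a switch, or belongs to a trip, or belongs to a wait for the base state following a switch. Trips and waits have uniformly geometric conditional tails. By Minkowski's inequality, the number $X_n$ of exceptional steps up to $n$ satisfies
$$\|X_n\|_{L^p}=O(\ln^2n)\quad\text{for each fixed }p<\infty.\tag{12}$$

Write $d_n=\xi_n+\zeta_n$, where $\zeta_n$ is the conditional mean before step $n$. The $\xi_n$ are bounded martingale differences. By the bias equation, $\zeta_n=0$ on nonexceptional steps. Since $\lambda\cdot g_j=\omega^*$ for all $j$, we have $\lambda\cdot\zeta_n=0$ outside trips and $\lambda\cdot\zeta_n\ge-1$ during trips.

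*Revisions are rarely skipped.* Consider a switch with nominal time $t$. It is moved only after steps $n\in[te^{-b},t]$. Whether a revision takes place, and the initial values of $c_l$ and $E$ in it, are known before step $n$. By Lemma A.4, the displacement of the switch is therefore a martingale with at most $t$ increments of size $O(t^{1/2-\delta})$, plus
$$O(t^{1/2-\delta}X_{\lfloor t\rfloor})+O(t^{1-\delta}).$$
The maximal Azuma inequality and (12) show that the displacement ever exceeds $t^{1-\delta/2}$ with probability $O(t^{-3})$. So a revision after step $n$ is skipped with probability $O(n^{-3}\ln n)$. The expected total number of skips is finite.

*Cancellation.* Delaying a switch from $i$ to $i+1$ by $dt$ changes the plan's Laplace transform by $-u_ie^{-\varepsilon t}dt$. For the reverse switch, the sign is opposite. A revision of family $i$ after step $n$ therefore changes the transform by exactly
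$$-\alpha_i(d_n)\,u_i\,(\gamma^n-\bar E_{n,i}),$$
where $\bar E_{n,i}$ is the average of $E$ along the flow (3). These changes sum to $\mathcal LG-\mathcal L\bar G$, because the plans stabilize on bounded intervals.

The sum of $\alpha_i(d_n)\bar E_{n,i}$ over all revisions is bounded in $L^1$, uniformly in $\gamma$. To see this, first replace $\bar E_{n,i}$ by its initial value, at a total cost $\sum_nO(n^{-1-\delta})$. The terms with $\xi_n$ then form a martingale with variance $\sum_nO(n^{-1-2\delta})$. The terms with $\zeta_n$ contribute $O(\sum_nn^{-1/2}\,\mathbb P(n\text{ is exceptional}))$, which is finite by (12).

Let $\Phi_n=h_j(s_n)$ when step $n$ runs mode $j$, and $\Phi_n=0$ during trips. Since $h_j(o_j)=0$, we always have $d_n=R_n-G_n+\Phi_{n+1}-\Phi_n$. Summation by parts gives $Z_\gamma=\mathcal LG+\sum_n\gamma^nd_n+O(1)$. Combining this with Lemma 4.1 and the preceding estimates,
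$$Z_\gamma=Hg^*+V+V',\qquad V=\Pi\sum_n\gamma^nd_n\in\mathcal T,\qquad\mathbb E\|V'\|=O(1).$$
Orthogonality of the $\xi_n$ and (12) give $\mathbb E\|V\|^2=O(H)$.

*Welfare.* A small $v\in\mathcal T$ preserves the order and the ties of $g^*$, so $\mathrm{GGF}(g^*+v)$ is affine in such $v$. By (1), it equals $\omega^*+\lambda\cdot v$. Since GGF is Lipschitz, it follows that
$$\mathrm{GGF}(g^*+v)\ge\omega^*+\lambda\cdot v-C\|v\|^2\quad\text{for all }v\in\mathcal T.$$
Apply this with $v=V/H$. Because $\lambda\cdot u_i=0$, we have $\lambda\cdot\Pi d_n=\lambda\cdot d_n$. Hence
$$\mathrm{Loss}_\gamma\le-\mathbb E\sum_n\gamma^n\lambda\cdot\zeta_n+O(1)\le(2k-2+o(1))\,\kappa\Delta\ln^2H,$$
where the last step is (11). Using $k\le D$ and letting $\kappa\downarrow1/(2\pi^2)$ gives $\mathrm{price}(\mathcal M)\le(D-1)\Delta/\pi^2$. ∎
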